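# Dividing Before Thresholding Can Lose Every Polynomial Rate Under Heterogeneous Missingness

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Zero-imputation method of Lu and Chen thresholds the singular values of two zero-filled rating matrices and then takes an entrywise ratio. Suppose that the observation probabilities are within a constant factor of each other, and that both mean matrices have normalized singular values $O(r^{-\alpha})$ with $\alpha>1$. The mean squared error is then $O_p(d^{-1+1/(2\alpha)})$, where $d$ is the order of the number of ratings per user. We show that the rating matrix itself can nevertheless be far from low rank. The worst-case squared error of its best rank-$N$ approximation is $\exp\{-\Theta(\sqrt{\log N})\}$, and we determine the constant in the exponent within a factor $\sqrt{\pi/2}$. For binary ratings under polynomially sparse sampling, we deduce that the one-step update, proposed as an improvement of the method, has worst-case error $\exp\{-\Theta(\sqrt{\log d})\}$ even with the best threshold. The lower bound also holds for propensity-weighted least squares with a nuclear norm penalty, even when the propensities are known. The construction also gives a graphon that has a bipartite graph root distribution but no strong decomposition.

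*Key words and phrases:* Bipartite Graph, Inverse Propensity Scoring, Low-Rank Approximation, Missing Values.

## 1. Introduction

Consider $n$ users who like or dislike each of $m\le n$ items. The rating $S_{i,j}\sim Ber(P_{i,j})$ is seen only if $R_{i,j}=1$, where $R_{i,j}\sim Ber(\delta O_{i,j})$, and all these variables are independent. Here $\delta\le1$ sets the sparsity, and the unknown $O_{i,j}\in[\kappa,1]$ describe the heterogeneity. We write $d=m\delta$. The task is to estimate $P$.

Since $\mathbb E(R\circ S)=\delta\, O\circ P$, where $\circ$ is the entrywise product, one needs to remove both the noise and the factor $O$. Much of the literature fits a low-rank matrix to $P$ itself, often after dividing by the propensities (Klopp, 2014; Schnabel et al., 2016; Ma and Chen, 2019; Mao et al., 2021). Lu and Chen (2024) divide last. They estimate

$$A=O\circ P,\qquad B=O\circ(1-P)$$

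by singular value thresholding, and then use $P=A/(A+B)$. When the normalized singular values of $A$ and $B$ decay like $r^{-\alpha}$ with $\alpha>1$, they obtain the rate $d^{-\beta}$, where

$$\beta=1-\frac1{2\alpha}.$$

They also recommend a one-step update, modeled on Chen et al. (2019), which adds inverse-weighted residuals and thresholds again. Their Remark 5 states that the update satisfies the same general error bound with better constants.

This paper determines what such a refinement can achieve. There are three findings. First, division can destroy polynomial spectral decay, and we bound the loss from both sides. Second, the one-step update can turn the rate $d^{-\beta}$ into a rate slower than every power of $d$, so the statement in Remark 5 is false. Third, the two orders of operation are not equally fragile. If the decay is assumed for $P$ and $O$ instead, Zero-imputation keeps a polynomial rate. Table 1 collects the rates.

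*Table 1: Mean squared errors under condition (3.1), for any $\varepsilon>0$. The lower bound in the upper right cell also assumes $\delta\le m^{-c}$ for some $c>0$.*

| Decay $r^{-\alpha}$ assumed for | Threshold, then divide | Divide by the true $O$, then threshold |
|---|---|---|
| $A$ and $B$ | $O_p(d^{-\beta})$, known | $\exp\{-\Theta(\sqrt{\log d})\}$ in the worst case, Theorem 2 |
| $P$ and $O$ | $O_p(d^{-\beta/2+\varepsilon})$, Theorem 3 | $O_p(d^{-\beta})$, known |

The closest statistical work is Bhattacharya and Chatterjee (2022). They also threshold before dividing, and they show that a Lipschitz function of a bounded matrix of bounded rank is approximately low rank. Udell and Townsend (2019) and Budzinskiy (2024) use polynomial expansions to approximate matrices generated by analytic functions of bounded latent vectors. These are upper bounds, and spectral decay does not provide bounded latent vectors. Our upper bound applies a polynomial expansion after a recursive partition of the matrix.

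The lack of norm control for inverses is a known phenomenon in Banach algebras (Nikolski, 1999), where the object of study is the exact inverse. Our lower bound concerns approximation in mean square, and it borrows block composition from communication complexity (Shi and Zhu, 2009; Sherstov, 2011). We know of no earlier result that gives the rate $\exp\{-\Theta(\sqrt{\log N})\}$ for entrywise ratios, or a superpolynomial separation between the two orders of operation.

Section 2 treats approximation, Section 3 estimation, and Section 4 graph root distributions. The proofs are in the Appendix.

## 2. Low-rank approximation of the rating matrix

All norms are normalized. For $X\in\mathbb R^{n\times m}$ with singular values $\sigma_r(X)$, put $s_r(X)=\sigma_r(X)/\sqrt{nm}$ and

$$\langle X,X'\rangle=\frac1{nm}\sum_{i,j}X_{i,j}X'_{i,j},\quad \|X\|^2=\langle X,X\rangle,\quad \|X\|_*=\sum_rs_r(X),\quad \|X\|_{op}=s_1(X).$$

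Ratios and scalar functions of matrices are taken entrywise.

Fix $\alpha>1$, $L\ge1$ and $\kappa\in(0,1)$. Let $\mathcal M$ be the class of pairs $(P,O)$, of any dimensions, with

$$0\le P\le1,\qquad \kappa\le O\le1,\qquad \max\{s_r(A),s_r(B)\}\le Lr^{-\alpha}\ \text{ for all } r.$$

This is the setting of Corollary 2 of Lu and Chen (2024), with the decay condition read as an upper bound. Define

$$\rho=\frac{1+\sqrt\kappa}{1-\sqrt\kappa},\qquad \ell(x)=\sqrt{8(2\alpha-1)\log\rho\,\log x}.$$

**Theorem 1.** *Let $\mathcal E(x)=\sup_{(P,O)\in\mathcal M}\min\{\|P-Q\|^2:\|Q\|_*^2\le x\}$. As $x\to\infty$,*

$$\exp\Big\{-\big(\sqrt{\pi/2}+o(1)\big)\ell(x)\Big\}\le\mathcal E(x)\le\exp\big\{-(1-o(1))\ell(x)\big\}.\tag{2.1}$$

*The same bounds hold with the constraint $\operatorname{rank}(Q)\le x$ in place of $\|Q\|_*^2\le x$.*

**Remark 1.** The two exponents differ by a factor below $1.26$ for all $\alpha$ and $\kappa$. For comparison, $A$ and $B$ have rank-$x$ approximations with squared error $O(x^{1-2\alpha})$. No value of $\alpha$ guarantees a polynomial rate for $P$.

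**Remark 2.** In the example behind the lower bound, $B$ is the constant matrix $\kappa$, so $O=\kappa/(1-P)$. Thus entries with higher expected ratings are more likely to be observed. On a small block, $O$ is a quadratic function of $2k$ sign matrices of rank $h$, and has rank $O(k^2h^2)$. Its reciprocal is correlated with the product of all $2k$ sign matrices, which has $h^{2k}$ equal singular values.

## 3. The one-step update and inverse propensity scoring

Throughout this section we consider sequences of problems with

$$m\le n,\qquad d=m\delta\to\infty,\qquad n\delta/\log n\to\infty.\tag{3.1}$$

Let $T_\lambda$ replace each normalized singular value $s$ of a matrix by $(s-\lambda)_+$.

**Zero-imputation.** Take $\lambda_0=C_0/\sqrt d$, with $C_0$ a sufficiently large absolute constant, and fix $\kappa_0\in(0,\kappa]$. With negative estimated probabilities set to zero, the estimator $\hat P$ of Lu and Chen (2024) is given by

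$$\hat A=T_{\lambda_0}(R\circ S/\delta),\qquad \hat B=T_{\lambda_0}(R\circ(1-S)/\delta),$$

$$\hat O=\max\{\hat A_++\hat B_+,\kappa_0\},\qquad \hat P=\hat A_+/\hat O.$$

On $\mathcal M$ it satisfies

$$\|\hat P-P\|^2=O_p(d^{-\beta}).\tag{3.2}$$

**The update.** For a pilot $P^\circ\in\{\hat P,P,0\}$ and weights $O^\circ\in\{\hat O,O\}$, define

$$Y=P^\circ+\frac{R\circ(S-P^\circ)}{\delta O^\circ},\qquad \hat P_\lambda=M+T_\lambda(Y-M).\tag{3.3}$$

The offset $M$ is any possibly data-dependent matrix with $\|M\|_*$ bounded by a fixed constant. This allows bounded row and column mean corrections.

The choice $(P^\circ,O^\circ)=(\hat P,\hat O)$ is the one-step update, and $M=-11^T$ reproduces its original coding of the ratings as $\{1,2\}$. The choice $(0,O)$ thresholds the inverse propensity weighted data. The choice $(P,O)$ starts the update from the truth.

**Theorem 2.** *Assume (3.1). The following statements hold for each of the six choices of $(P^\circ,O^\circ)$.*

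*(a) Suppose that $\delta\le m^{-c}$ for a fixed $c>0$. There is a sequence $(P,O)\in\mathcal M$, the same for all six choices, such that for every $\varepsilon>0$, with probability tending to one,*

$$\inf_{\lambda\ge0}\|\hat P_\lambda-P\|^2\ge\exp\Big\{-\big(\sqrt{\pi/2}+\varepsilon\big)\ell(d)\Big\}.\tag{3.4}$$

*This remains true if (3.3) uses hard thresholding.*

*(b) For every sequence $(P,O)\in\mathcal M$ and every $\varepsilon>0$, with probability tending to one,*

$$\inf_{\lambda\ge0}\|\hat P_\lambda-P\|^2\le\exp\{-(1-\varepsilon)\ell(d)\}.$$

**Remark 3.** The sequence in (a) satisfies the assumptions of Theorem 1 of Lu and Chen (2024), and the right side of their bound (2.2) is $O(d^{-\beta})$. The right side of (3.4) is $d^{-o(1)}$. So the update multiplies the error by at least $d^{\beta-o(1)}$, however its threshold is chosen. There is no conflict with Chen et al. (2019), who assume that the target itself has low rank.

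The same example covers methods that modify the loss function.

**Corollary 1.** *For the sequence in Theorem 2(a), with probability tending to one, the right side of (3.4) is also a lower bound for $\|X-P\|^2$ when $X$ is*

*(i) any matrix of rank at most $d$, or*

*(ii) any minimizer of $\mathcal L(X)+\lambda\|X\|_*$ over a set containing $R\circ S$, where $\lambda>0$, $\mathcal L\ge0$ and $\mathcal L(R\circ S)=0$. Both $\lambda$ and $\mathcal L$ may depend on the data and on $(P,O)$.*

Part (ii) includes $\mathcal L(X)=\sum_{i,j}R_{i,j}w_{i,j}(S_{i,j}-X_{i,j})^2$ with arbitrary nonnegative weights, in particular the true inverse propensities.

We next place the spectral assumption on $P$ and $O$, which is the natural setting for weighting methods.

**Theorem 3.** *Assume (3.1), $0\le P\le1$, $\kappa\le O\le1$, and $\max\{s_r(P),s_r(O)\}\le Lr^{-\alpha}$ for all $r$. Then $\|\hat P-P\|^2=O_p(d^{-\beta/2+\varepsilon})$ for every $\varepsilon>0$.*

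**Remark 4.** The lower bounds concern the estimators as defined above, without further entrywise processing. They are asymptotic worst-case statements, and are compatible with the gains from the update in the experiments of Lu and Chen (2024). We do not determine the exact constant in (2.1), and we do not claim that the exponent in Theorem 3 is optimal.

## 4. Bipartite Graph Root Distribution (BGRD) of the ratings

A BGRD generates a bipartite graph from independent user and item positions $u$ and $v$ in a separable Hilbert space, with link probability $u^Tv$. A graphon with singular value decomposition $\sum_rs_r\phi_r\otimes\psi_r$ has a *strong decomposition* if $\sum_rs_r\phi_r^2$ and $\sum_rs_r\psi_r^2$ are finite almost everywhere.

Adapting Lei (2021), Lu and Chen (2024) prove that a strong decomposition implies the existence of a BGRD, and they prove identifiability among square-integrable, equally weighted BGRDs. For $\alpha>1$ the singular values are summable, so both results apply to the zero-imputed graphons. Their hypotheses can both fail for the rating graphon.

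**Theorem 4.** *For every $\alpha>1$ and $\kappa\in(0,1)$ there are graphons $P$ and $O$ with $\kappa\le O\le1$, $O(1-P)=\kappa$ and $s_r(OP)\le r^{-\alpha}$, such that the following hold.*

*(a) As $x\to\infty$, $\min\{\|P-Q\|^2:\|Q\|_*^2\le x\}$ satisfies the lower bound in (2.1).*

*(b) The random graph of $P$ is generated by a BGRD, but by none with $\mathbb E\|u\|^\omega+\mathbb E\|v\|^\omega<\infty$ for any $\omega>0$.*

*(c) $P$ has no strong decomposition. In fact $\sum_rs_r\psi_r^2=\infty$ almost everywhere.*

In particular, one fixed model attains the lower bound of Theorem 1 at all large scales, and a strong decomposition is not necessary for a BGRD to exist. Kernels with an inner product representation are characterized in general by Shulman et al. (2011, Theorem 3.6).

## Appendix

Constants $C$ may depend on the fixed parameters, but not on $n,m,\delta$ or $x$. For a rectangle $I\times J$, its area is $|I||J|/(nm)$, and $X_{IJ}$ is $X$ with all entries outside it set to zero. We use the standard facts

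$$s_r(X_{IJ})\le s_r(X),\qquad \langle X,X'\rangle\le\|X\|_*\|X'\|_{op},\qquad \|X\|\le\|X\|_*\le\sqrt{\operatorname{rank}X}\,\|X\|.$$

Let $\gamma(X)$ be the minimum of $\max_i\|u_i\|\max_j\|v_j\|$ over factorizations $X_{i,j}=u_i^Tv_j$, with Euclidean norms on the factors. This is the max-norm (Srebro and Shraibman, 2005). It is a norm, and taking tensor products of factors gives $\gamma(X\circ X')\le\gamma(X)\gamma(X')$. On a rectangle of area $a$ we have $\|X_{IJ}\|_*\le\sqrt a\,\gamma(X_{IJ})$.

### A.1. Proof of the upper bound in Theorem 1

Put $\nu=1/(4\alpha-2)$.

**Lemma 1.** *Fix $\eta\in(0,1/16]$. Suppose that two $n\times m$ matrices have entries in $[-1,1]$ and normalized singular values at most $L'r^{-\alpha}$. Their index set can be partitioned into rectangles of levels $t=0,1,\dots$ with the following properties. There are at most $2^t$ rectangles of level $t$. Each has area at most $\eta^t$, and on each, both matrices satisfy $\gamma(X_{IJ})\le C_\eta\eta^{-\nu t}$.*

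*Proof.* Suppose that $|I|\le a_1n$ and $|J|\le a_2m$, where $a=a_1a_2=\eta^t$. Let $X$ be either matrix. Since $\|X_{IJ}\|^2\le a$, splitting the singular values at $r_0=\lceil a^{-1/(2\alpha-1)}\rceil$ gives

$$\|X_{IJ}\|_*\le\sqrt{r_0a}+\frac{L'r_0^{1-\alpha}}{\alpha-1}\le Ca^{1/2-\nu}=:w.$$

The singular value decomposition gives a factorization $(X_{IJ})_{i,j}=u_i^Tv_j$ with $n^{-1}\sum_i\|u_i\|^2\le w$ and $m^{-1}\sum_j\|v_j\|^2\le w$.

Call a row bad if $\|u_i\|^2>2w/(\eta a_1)$ for either matrix. Call a column bad if $\|v_j\|^2>2w/(\eta a_2)$ for either matrix. There are at most $\eta a_1n$ bad rows and $\eta a_2m$ bad columns. The good rows of $I$ and the good columns of $J$ form a rectangle on which

$$\gamma\le \frac{2w}{\eta\sqrt a}=\frac{2C}{\eta}\,a^{-\nu}.$$

We assign this rectangle to level $t$.

The remainder consists of (bad rows)$\times J$ and (good rows)$\times$(bad columns). These have side bounds $(\eta a_1,a_2)$ and $(a_1,\eta a_2)$, so we treat both in the same way at level $t+1$. Start with $a_1=a_2=1$. The process stops once $\eta^t<1/(nm)$. ∎

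Let $\mathcal C_k$ be the Chebyshev polynomial of degree $k$. Define $g_k$ by

$$1-zg_k(z)=\mathcal C_k\Big(\frac{1+\kappa-2z}{1-\kappa}\Big)\Big/\mathcal C_k\Big(\frac{1+\kappa}{1-\kappa}\Big).$$

Then $g_k$ is a polynomial of degree less than $k$, with $g_0=0$. The denominator equals $(\rho^k+\rho^{-k})/2$, so

$$|P-A\circ g_k(O)|=P\circ|1-O\circ g_k(O)|\le2\rho^{-k}.$$

By the three-term recurrence, the absolute values of the coefficients of $g_k$ sum to at most $C^k$.

Weyl's inequality gives $s_r(O)\le2^{\alpha+1}Lr^{-\alpha}$, so Lemma 1 applies to $A$ and $O$. On a rectangle of level $t$, the matrix $A\circ g_k(O)$ therefore has max-norm at most $e^{kw_t}$, where

$$w_t=\nu t\log(1/\eta)+C'_\eta,\qquad C'_\eta>0.$$

For $x\ge4$, put $\Gamma=\sqrt x/2$ and $k_t=\lfloor(\log\Gamma)/w_t\rfloor$. Let $Q=A\circ g_{k_t}(O)$ on each rectangle of level $t$. Then

$$\|Q\|_*\le\sum_t2^t\eta^{t/2}\Gamma\le\sqrt x.$$

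Put $\theta=1-\log4/\log(1/\eta)$, so that $(2\eta)^t=2^{-t}\eta^{\theta t}$. With constants depending on $\eta$,

$$\|P-Q\|^2\le4\sum_t(2\eta)^t\rho^{-2k_t}\le C\sum_t2^{-t}\exp\Big\{-\frac{\theta w_t}{\nu}-\frac{2\log\rho\,\log\Gamma}{w_t}\Big\}\le Ce^{-\sqrt\theta\,\ell(\Gamma^2)}.$$

The last step is the inequality of arithmetic and geometric means. Since $\theta\to1$ as $\eta\to0$, the upper bound follows.

For the rank version, take the approximation with $\|Q\|_*^2\le x^{1-\varepsilon}$ and keep its first $\lfloor x\rfloor$ singular values. The discarded part has squared norm at most $s_{\lfloor x\rfloor+1}(Q)\|Q\|_*\le x^{-\varepsilon}$, which is negligible. Finally, $\varepsilon>0$ is arbitrary. ∎

### A.2. Proof of the lower bound in Theorem 1

**Parameters.** Put $\tau=(\pi/2)\log\rho$. For an integer $p\ge1$, define

$$h=2^p,\qquad k=\Big\lceil\frac{(2\alpha-1)\log h}{\tau}\Big\rceil,\qquad N_p=(2kh)^2,\qquad q_p=2^{-\alpha}N_p^{1/2-\alpha},$$

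$$e_p=\frac{q_p\,e^{-\tau k}}{4(2k+1)},\qquad x_p=(e_ph^k)^2.$$

As $p\to\infty$, we have $\log(1/e_p)\sim2(2\alpha-1)\log h$ and $\log x_p\sim2(2\alpha-1)(\log h)^2/\tau$. Hence

$$e_p^2=\exp\Big\{-\big(\sqrt{\pi/2}+o(1)\big)\ell(x_p)\Big\},\qquad \frac{\log x_{p+1}}{\log x_p}\to1,\qquad \frac{(2h)^{2k}}{q_p}=x_p^{1+o(1)}.\tag{A.1}$$

**The block.** Let $H$ be the $2h\times h$ matrix with entries $\sigma(-1)^{y\cdot z}$, with rows indexed by $(\sigma,y)\in\{\pm1\}\times\mathbb F_2^p$ and columns by $z\in\mathbb F_2^p$. Its entries sum to zero, and $H^TH=2hI_h$.

A row type $\mathbf a$ is a list of $2k$ row indices of $H$, and a column type $\mathbf b$ is a list of $2k$ column indices. Put $\zeta_l=H_{\mathbf a_l,\mathbf b_l}$ and

$$G=\frac1{2k}\sum_{l=1}^{2k}\zeta_l,\qquad W=(-1)^{k+1}\prod_{l=1}^{2k}\zeta_l,\qquad P^{(p)}=1-\frac{\kappa}{\kappa+(1-\kappa)G^2}.$$

The matrix $G$ has rank at most $2kh$, so its entrywise square has rank at most $N_p$. Also $W=\pm H^{\otimes2k}$, so $\|W\|=1$ and $\|W\|_{op}=h^{-k}$.

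**Lemma 2.** $\mu_p:=\langle P^{(p)},W\rangle\ge e^{-\tau k}/(2k+1)$.

*Proof.* For a uniformly chosen entry, the $\zeta_l$ are independent uniform signs. Thus $W$ has mean zero. For $-k\le l\le k$, we have $G=l/k$ with probability $4^{-k}\binom{2k}{k+l}$, and on this event $W=-(-1)^l$. With $c_\kappa=\sqrt{\kappa/(1-\kappa)}$ and $b=kc_\kappa$, this gives

$$\mu_p=4^{-k}\sum_{l=-k}^k(-1)^l\binom{2k}{k+l}\frac{b^2}{b^2+l^2}.$$

Take the partial fraction expansion

$$\frac{(2k)!}{\prod_{l=-k}^k(z-l)}=\sum_{l=-k}^k\binom{2k}{k+l}\frac{(-1)^{k-l}}{z-l}.$$

Multiplying by $z$, pairing $l$ with $-l$, and setting $z^2=-b^2$ yields

$$\mu_p=4^{-k}\binom{2k}{k}\prod_{l=1}^k\Big(1+\frac{b^2}{l^2}\Big)^{-1}\ge\frac{e^{-kf(c_\kappa)}}{2k+1},\qquad f(c)=\int_0^1\log\Big(1+\frac{c^2}{z^2}\Big)dz.$$

Now $f(0)=0$ and $f'(c)=2\arctan(1/c)\le\pi/\sqrt{1+c^2}$, because $2\varphi\le\pi\sin\varphi$ on $[0,\pi/2]$. Therefore $f(c_\kappa)\le\pi\operatorname{arcsinh}c_\kappa=(\pi/2)\log\rho=\tau$. ∎

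**The example.** Write $q=q_p$, and suppose that $n,m\ge(2h)^{2k}/q$. Choose a row set $I$ with $qn/2\le|I|\le qn$ in which all row types occur equally often. Choose $J$ with $qm/2\le|J|\le qm$ in the same way. With blocks indexed by $(I,I^c)$ and $(J,J^c)$, let

$$F=\begin{pmatrix}G^2&0\\0&11^T\end{pmatrix},\qquad O=\kappa+(1-\kappa)F,\qquad P=1-\frac\kappa O.\tag{A.2}$$

Then $B=\kappa11^T$ and $A=(1-\kappa)F$. We have $s_1(F)\le1$, and $s_r(F)=0$ for $r>N_p+1$. For $2\le r\le N_p+1$,

$$s_r(F)\le s_{r-1}(F_{IJ})\le\frac q{\sqrt{r-1}}\le\{2(r-1)\}^{-\alpha}\le r^{-\alpha}.$$

Hence $(P,O)\in\mathcal M$.

Let $a\ge q^2/4$ be the area of $I\times J$. Place $W$ on this rectangle according to the types, and extend it by zero. Then $\|W\|=\sqrt a$, $\|W\|_{op}=\sqrt a\,h^{-k}$ and $\langle P,W\rangle=a\mu_p$. For every matrix $Q$,

$$\|P-Q\|\ge\frac{\langle P-Q,W\rangle}{\|W\|}\ge\sqrt a\,\mu_p-h^{-k}\|Q_{IJ}\|_*.\tag{A.3}$$

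Lemma 2 gives $\sqrt a\,\mu_p\ge2e_p$, so

$$\|Q_{IJ}\|_*^2\le x_p\quad\Longrightarrow\quad\|P-Q\|\ge e_p.\tag{A.4}$$

Given $x$, take the least $p$ with $x_p\ge x$. Then (A.1) and (A.4) prove the lower bound. The rank version follows because a best approximation of rank at most $x$ satisfies $\|Q\|_*^2\le x\|P\|^2\le x$. ∎

### A.3. Preliminaries for Section 3

We use the following consequence of Corollary 3.12 and Remark 3.13 of Bandeira and van Handel (2016). Suppose that an $n\times m$ matrix has independent centered entries bounded by one, and that the variances in each row and each column sum to at most $v$. Then, for an absolute constant $C$ and all $t\ge0$,

$$\Pr(\sigma_1\ge C\sqrt v+t)\le(n+m)e^{-t^2/C}.\tag{A.5}$$

The next two lemmas are standard. For the first, compare Chatterjee (2015) and Xu (2018).

**Lemma 3.** *If $\|X'-X\|_{op}\le\lambda/2$, then $\|T_\lambda(X')\|_*\le\|X\|_*$, and for every $Q$,*

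$$\|T_\lambda(X')-X\|^2\le C\sum_r\min\{s_r^2(X),\lambda^2\}\le2C\big(\|X-Q\|^2+\lambda\|Q\|_*\big).$$

*Proof.* Weyl's inequality gives $s_r(T_\lambda(X'))\le(s_r(X)-\lambda/2)_+$, which proves the first claim. Let $X_0$ retain the $r_0$ singular values of $X$ that exceed $\lambda/2$. Then $T_\lambda(X')-X_0$ has rank at most $2r_0$ and operator norm at most $2\lambda$, so its squared norm is at most $8r_0\lambda^2$. Adding the contribution of $X-X_0$ proves the first displayed inequality. The second follows from

$$\min\{s_r^2(X),\lambda^2\}\le2\{s_r(X)-s_r(Q)\}^2+2\lambda s_r(Q)$$

and Mirsky's inequality $\sum_r\{s_r(X)-s_r(Q)\}^2\le\|X-Q\|^2$. ∎

**Lemma 4.** *Let $I$, $J$, $\Gamma>0$ and $\varphi$ be nonrandom. Suppose that $|I|\le qn$, $|J|\le qm$, and $\varphi$ is 1-Lipschitz with $\varphi(0)=0$. Under (3.1),*

$$\sup_{\|X\|_*\le\Gamma}\langle(R/\delta-O)_{IJ},\varphi(X)\rangle=O_p\Big(\frac{\Gamma}{\sqrt d}\Big\{\sqrt q+\sqrt{\frac{\log n}{n\delta}}\Big\}\Big).$$

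*Proof.* Let $\Sigma$ be a matrix of independent uniform signs. By symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12), the expected supremum is at most

$$4\,\mathbb E\sup_{\|X\|_*\le\Gamma}|\langle\Sigma\circ R_{IJ}/\delta,X\rangle|=4\Gamma\,\mathbb E\|\Sigma\circ R_{IJ}/\delta\|_{op}.$$

Integrate (A.5) with $v=qn\delta$. The supremum is nonnegative, so Markov's inequality applies. ∎

Taking $q=1$ and $\varphi(z)=|z|$, and using homogeneity, we get, uniformly in $X$,

$$\langle R/\delta,|X|\rangle\le\|X\|+O_p(d^{-1/2})\|X\|_*.\tag{A.6}$$

**The pilot.** By (A.5), with probability tending to one, Lemma 3 applies to both $\hat A$ and $\hat B$ with $\lambda=\lambda_0$. Put $D=|\hat A-A|+|\hat B-B|$. The definitions give the entrywise bounds

$$0\le\hat P\le1,\qquad|\hat O-O|\le D,\qquad|\hat P-P|\le2D/\kappa_0.\tag{A.7}$$

On $\mathcal M$, Lemma 3 yields $\|D\|^2=O_p(d^{-\beta})$, which recovers (3.2). Since $\alpha>1$, it also yields $\|\hat A-A\|_*+\|\hat B-B\|_*=O_p(1)$. As $\beta>1/2$, (A.6) then gives $\langle R/\delta,D\rangle=O_p(d^{-1/4})$.

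Let $P^*=P$ for the pilots $\hat P$ and $P$, and let $P^*=0$ for the zero pilot. Write

$$Y=P^\circ+Z+R\circ E/\delta,\qquad Z=\frac{R\circ(S-P^*)}{\delta O},\qquad E=\frac{S-P^\circ}{O^\circ}-\frac{S-P^*}{O}.$$

By (A.7), $|E|\le C\min\{1,D\}$. Therefore, in all six cases,

$$|E|\le C,\qquad\langle R/\delta,|E|\rangle=O_p(d^{-1/4}),\qquad\|P^\circ-P^*\|=O_p(d^{-1/4}).\tag{A.8}$$

These bounds do not require the pilot to be independent of the data.

### A.4. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2(a).* Use (A.2), with $p$ the least integer for which $x_p\ge d\log d$. Since $n\ge m=d/\delta\ge d^{1+c}$, (A.1) shows that the example eventually fits in the matrix. Also $q_p\to0$ and $\ell(x_p)\sim\ell(d)$.

It suffices to consider thresholds with $\|\hat P_\lambda-P\|\le1$. For these, $X=\hat P_\lambda-M$ satisfies $\|X\|\le C$. None of the events used below depends on $\lambda$.

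*Step 1: the threshold cannot be small.* The area of $I^c\times J^c$ tends to one. On this rectangle $O=1$ and $\mathbb E(S_{i,j}-P^*_{i,j})^2\ge\kappa(1-\kappa)$. Since $nm\delta\to\infty$, Chebyshev's inequality gives

$$\delta\|Z\|^2\ge\kappa(1-\kappa)-o_p(1).$$

By (A.8), $\delta\|R\circ E/\delta\|^2=\langle R/\delta,E^2\rangle=o_p(1)$. Moreover, $\|P^\circ-M-X\|\le C$ and $\delta\to0$. Both soft and hard thresholding change each of the $m$ singular values by at most $\lambda$. Hence

$$\lambda\sqrt d=\sqrt\delta\,\lambda\sqrt m\ge\sqrt\delta\,\|Y-M-X\|\ge\sqrt{\kappa(1-\kappa)}-o_p(1).\tag{A.9}$$

*Step 2: the estimate has small nuclear norm on the block.* Write $Y-M=\sum_rs_r\phi_r\psi_r^T$, with singular vectors orthonormal in mean square. Then $X=\sum_rf_r\phi_r\psi_r^T$, where $f_r\ge0$, and $f_r=0$ unless $s_r\ge\lambda$. Let $X_{I\cdot}$ retain only the rows in $I$, and let $X_{\cdot J}$ retain only the columns in $J$. Using mean-square norms for the vectors,

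$$2\lambda\|X_{IJ}\|_*\le\sum_rs_rf_r\big(\|1_I\phi_r\|^2+\|1_J\psi_r\|^2\big)=\langle Y-M,\;X_{I\cdot}+X_{\cdot J}\rangle.\tag{A.10}$$

On the two off-diagonal blocks of (A.2), $P=0$, and hence $S=0$. Thus $R\circ S$ is block diagonal. Singular value thresholding preserves this structure, so $\hat A$ and $\hat P$ also vanish on these blocks. It follows that $Y-P^\circ$ vanishes there for every pilot.

Everywhere, $|Y-P^\circ|\le R/(\delta\kappa_0)$. So the right side of (A.10) is at most

$$C+2\kappa_0^{-1}\langle R/\delta,|X_{IJ}|\rangle\le C+o_p(d^{-1/2})\|X_{IJ}\|_*.$$

Here we used Lemma 4 with $\varphi(z)=|z|$ and $q=q_p\to0$, together with (3.1). Combining this with (A.9) gives $\|X_{IJ}\|_*\le C\sqrt d$ with probability tending to one.

*Step 3: conclusion.* Since $\|M\|_*\le C$, we have $\|(\hat P_\lambda)_{IJ}\|_*^2\le Cd\le x_p$ eventually. Now (A.4) and (A.1) give (3.4). ∎

*Proof of Theorem 2(b).* Fix $\xi\in(0,1/8]$ and take $\lambda=d^{-1/2+\xi}$. For $X=T_\lambda(Y-M)$, (A.6) gives

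$$\|X\|^2+\lambda\|X\|_*=\langle Y-M,X\rangle\le C\|X\|+O_p(d^{-1/2})\|X\|_*.$$

So, with probability tending to one, $\|X\|\le C$ and $\|X\|_*\le C/\lambda$.

Let $Q$ be the best approximation to $P$ subject to $\|Q\|_*^2\le d^{1-4\xi}$, and put $\Delta=\hat P_\lambda-Q$. On the same event, $\|\Delta\|\le C$ and $\|\Delta\|_*\le C/\lambda$. The matrix $\hat P_\lambda$ minimizes $\|Y-\cdot\|^2+2\lambda\|\cdot-M\|_*$, so

$$\|\hat P_\lambda-P\|^2\le\|Q-P\|^2+2\langle Y-P,\Delta\rangle+2\lambda\|Q-M\|_*.$$

The last term is $O(d^{-\xi})$. To bound the inner product, split

$$Y-P=(P^\circ-P^*)+(Z-\mathbb EZ)+R\circ E/\delta.$$

The first part contributes $O_p(d^{-1/4})$ by (A.8). The second contributes at most $\|Z-\mathbb EZ\|_{op}\|\Delta\|_*=O_p(d^{-\xi})$ by (A.5).

For the third part, put $b=d^{1/8}$ and $\varphi(z)=(|z|-b)_+$. Then $|z|\le b+\varphi(z)$ and $\varphi(z)\le z^2/b$. By (A.8) and Lemma 4 with $\Gamma=C/\lambda$,

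$$\langle R/\delta,|E|\circ|\Delta|\rangle\le b\,O_p(d^{-1/4})+C\|\Delta\|^2/b+O_p(d^{-\xi})=O_p(d^{-\xi}).$$

Thus $\|\hat P_\lambda-P\|^2\le\mathcal E(d^{1-4\xi})+O_p(d^{-\xi})$. Choose $\xi$ with $\sqrt{1-4\xi}>1-\varepsilon$ and apply Theorem 1. ∎

*Proof of Corollary 1.* In case (i), either $\|X-P\|>1$, or $\|X\|_*^2\le d\|X\|^2\le4d$. In case (ii), comparison with $R\circ S$ gives $\|X\|_*\le\|R\circ S\|_*$. With probability tending to one, $\|R\circ S\|_*^2\le m\|R\|^2\le2d$. Since $4d\le x_p$ eventually, (A.4) applies in both cases. ∎

### A.5. Proof of Theorem 3

Apply Lemma 1 to $P$ and $O$. On each rectangle of level $t$, both $A=O\circ P$ and $B=O-A$ have max-norm at most $C\eta^{-2\nu t}$.

Choose $t_0$ with $\eta^{t_0}\asymp d^{-\beta/2}$. Let $Q$ equal $A$ on the rectangles of level less than $t_0$, and zero elsewhere. With $\theta$ as in A.1,

$$\|A-Q\|^2\le\sum_{t\ge t_0}(2\eta)^t\le Cd^{-\theta\beta/2},\qquad\|Q\|_*\le C\sum_{t<t_0}2^t\eta^{t/2}\eta^{-2\nu t}\le Cd^{\nu\beta}.$$

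Since $\nu\beta-1/2=-\beta/2$, Lemma 3 gives $\|\hat A-A\|^2=O_p(d^{-\theta\beta/2})$. The same argument applies to $B$. Now use (A.7), and take $\eta$ small enough that $\theta\beta/2\ge\beta/2-\varepsilon$. ∎

### A.6. Proof of Theorem 4

We use all the blocks of A.2 together. A user belongs to group $p\ge1$ with probability $a_p=c_0q_p^2$, and then receives a uniform row type of block $p$. Here $c_0>0$ is small, and the remaining users form group $0$. An item receives an independent uniform column type for every $p\ge1$. Both users and items can be encoded by uniform variables on $[0,1]$.

Let $F$ be the entry of $G^2$ in block $p$ for users in group $p\ge1$, and let $F=0$ in group $0$. Put $O=\kappa+(1-\kappa)F$ and $P=1-\kappa/O$. Then $O(1-P)=\kappa$ and $OP=(1-\kappa)F$.

We have $4\le N_{p+1}/N_p\le16$. So the first $p$ groups contribute rank at most $2N_p$ to $F$, and the other groups contribute squared norm at most $Cc_0N_p^{1-2\alpha}$. This gives $s_{3N_p}^2(F)\le Cc_0N_p^{-2\alpha}$. Also $s_1^2(F)\le Cc_0$. By monotonicity, $s_r(F)\le r^{-\alpha}$ for all $r$ if $c_0$ is small enough.

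*Part (a).* The argument for (A.3), applied to group $p$, gives

$$\|P-Q\|\ge4\sqrt{c_0}\,e_p-h^{-k}\|Q\|_*.$$

This is at least $3\sqrt{c_0}\,e_p$ when $\|Q\|_*^2\le c_0x_p$. Take the least $p$ with $c_0x_p\ge x$ and use (A.1).

*Part (b).* Take the Hilbert direct sum of the Euclidean spaces indexed by the column types of the blocks. In summand $p$, give an item $2^{-p}$ times the coordinate vector of its type. Give a user in group $p\ge1$ its row of $2^pP^{(p)}$ in summand $p$, and zero in the other summands. Give users in group $0$ the zero vector. All these positions have finite norm, and $u^Tv=P$.

Now consider any BGRD that generates the same random graph. The probability that a specified cycle of length $2l$ is present is $\sum_rs_r^{2l}$ for $l\ge2$, and these sums determine the singular values. Thus the kernel $u^Tv$ has the singular values of $P$. The minimum in (a) depends only on the singular values, so it is the same for both kernels.

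If the moments of order $\omega$ were finite, the kernel $Q=u^Tv\,1\{\|u\|\le b,\|v\|\le b\}$ would have $\|Q\|_*\le b^2$ and squared error $O(b^{-\omega})$. The minimum in (a) would then be $O(x^{-\omega/4})$, a contradiction.

*Part (c).* Let $K$ be the integral operator with kernel $P$, acting on functions of the item. Let $K_p$ be the part of $K$ that belongs to group $p$. Testing against $W$ gives

$$\|K_p\|_*\ge\sqrt{a_p}\,\mu_ph^k\ge4\sqrt{c_0x_p}\to\infty.$$

The groups are disjoint, so $K^*K\succeq K_p^*K_p$. The square root is operator monotone, so $(K^*K)^{1/2}\succeq(K_p^*K_p)^{1/2}$.

Translating the column index of $H$ in $\mathbb F_2^p$ only permutes its rows. Hence $K_p^*K_p$, and with it its square root, commutes with all translations of the column type of block $p$. The kernel of $(K_p^*K_p)^{1/2}$ depends only on that type, so its diagonal is constant and equal to $\|K_p\|_*$. For every set $V$ of items with positive probability,

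$$\int_V\sum_rs_r\psi_r^2=\operatorname{tr}\{1_V(K^*K)^{1/2}1_V\}\ge\Pr(V)\,\|K_p\|_*.$$

Letting $p\to\infty$ shows that the integral is infinite for every such $V$. Therefore $\sum_rs_r\psi_r^2=\infty$ almost everywhere. ∎
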